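# Byzantine-Resilient Heterogeneous Federated PCA: Covering Bias with Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated principal component analysis (PCA) recovers the leading $k$-dimensional eigenspace of an average of $d\times d$ matrices held by $N$ devices. When $f$ devices are Byzantine, existing communication-efficient methods either need accurate local eigenspaces or tolerate an aggregation error only of order $1/\sqrt d$. Both requirements fail under *heterogeneous* data. We remove them by keeping the aggregation bias *structured*, as a reweighting of the received messages. The server can then compute a covariance of small trace that dominates the bias in every direction, and it restarts its iteration from a Gaussian vector with that covariance. For every $f<N/2$ and data dissimilarity $\kappa$, our method approximates each of the top $k$ eigenvalues to any accuracy $\epsilon$ above a constant multiple of $\kappa\sqrt{f/(N-2f)}$. It uses $\tilde O(k\sqrt{L/\epsilon})$ matrix–vector products per device, where $L$ bounds the norm of the average matrix. Under an eigengap, it also attains the optimal subspace error. The accuracy matches a lower bound for arbitrary protocols, and the number of products matches the known fault-free lower bound in high dimension.

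## I. Introduction

PCA is a basic non-convex task in federated learning (FL). A parameter server (PS) coordinates $N$ devices, of which an unknown set $\mathcal H$ of $n=N-f$ are honest. Honest device $m$ holds a symmetric matrix $A_m\in\mathbb R^{d\times d}$, such as its sample covariance. For $1\le k<d$, the PS seeks

$$
\max_{U\in\mathbb R^{d\times k},\;U^\top U=I}\operatorname{tr}(U^\top AU),\qquad A\triangleq\frac1n\sum_{m\in\mathcal H}A_m. \tag{P}
$$

Uploading the matrices is too expensive when $d$ is large, so (P) is usually solved through matrix–vector products. Without faults, Krylov methods reach accuracy $\epsilon$ per eigenvalue with $O(k\sqrt{\|A\|/\epsilon}\log d)$ products [2], and this is optimal [3].

Byzantine devices, which may send arbitrary messages, have been handled in two ways. The first robustly combines eigenspaces computed by single devices [4], [5] or by batches of devices [5]. It needs those eigenspaces to be close to the global one already, which heterogeneous data does not ensure. The second inserts a robust aggregator into the power method [5] and invokes the noisy power method analysis of [6], whose accelerated counterpart is given in [7]. These analyses require the error along the target eigenspace to be smaller than the eigengap by a factor of order $\sqrt d$.

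The reason is that a random start has overlap about $1/\sqrt d$ with the leading eigenvector, so a very small adversarial error can erase it. Treating the aggregator as an inexact oracle works well for convex problems [8], but cannot avoid this loss here. A related dimension dependence appears in the saddle point attack of [9]. Outlier-robust PCA algorithms [10], [11] do not face this difficulty, because their corrupted samples are fixed before the random start is drawn. To our knowledge, it has remained open whether Byzantine-resilient PCA on heterogeneous data can reach the best possible accuracy with a number of products that is only logarithmic in $d$.

We show that it can, at the fault-free cost. Our starting point is the analysis of over-the-air FL by Ul Abrar and Michelusi [1]. They replace a generic aggregation bias by a structured one, carried by the devices' participation weights. They bound it by the Cauchy–Schwarz inequality against the data dissimilarity, and trade it against variance. We apply that bound *separately in each direction*. It shows that an adversary can shift the aggregate along a direction only if the received messages are spread along that direction. A random combination of the messages therefore has a variance that covers the bias in every direction, while its norm does not depend on $d$. An attempt to hide an eigenvector thus passes it to the next random start. We combine this search with a fixed, deliberately biased surrogate of (P) to handle every rank $k$ without accumulating error, and we prove a matching lower bound.

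*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $[N]=\{1,\dots,N\}$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $e_j$ is the $j$th coordinate vector. A *frame* is a matrix with orthonormal columns, which we also identify with its range. For frames of equal size, $\operatorname{dist}(U,V)=\|UU^\top-VV^\top\|=\|(I-VV^\top)U\|$.

## II. System Model and Biased Aggregation

### A. Queries under Byzantine faults

In one *query*, the PS broadcasts $z\in\mathbb R^d$ and each device returns a vector. Honest device $m$ returns $A_mz$. The other $f$ devices, with $1\le f<N/2$, collude and answer arbitrarily. They know all data, all messages and every random number drawn so far, but they cannot predict future draws. Their answers need not be consistent with any matrix.

Arithmetic is exact. The PS knows $f$ and the constants $L,\kappa>0$ of Assumptions 1 and 2 below. We write

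$$
\theta\triangleq\sqrt{\frac{f}{N-2f}},\qquad \nu\triangleq14\,\theta\kappa .
$$

### B. Aggregation with a structured bias

Suppose the columns of a frame $Q$ have been queried, and let $Y_m$ collect the replies of device $m$. For participation weights with $0\le p_m\le 1/n$ and $\sum_mp_m=1$, define

$$
Y_p=\sum_{m\in[N]}p_mY_m,\qquad \sigma_p^2=\Big\|\sum_{m\in[N]}p_m(Y_m-Y_p)^\top(Y_m-Y_p)\Big\|. \tag{1}
$$

The PS uses any such weights with $\sigma_p\le6\kappa$. Choosing weights of small dispersion is standard in robust mean estimation [12], [13]. We call $Y_p$ the *block estimate* of $AQ$. For a general matrix $Z=QR$, the block estimate of $AZ$ is $Y_pR$.

For a single unit vector $z$, the PS goes one step further. Let $y_m$ be the replies and $y_p$ their block estimate. Following centered clipping [14], set

$$
r_m=\frac{y_m-y_p}{\max\{1,\|y_m-y_p\|/\tau\}},\qquad \tau^2=\frac nf\,\kappa^2(1+49\theta^2),
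$$

and form

$$
\hat y=y_p+\frac1n\sum_{m\in[N]}r_m,\qquad E=\frac{\sqrt{2f}}{n}\,[r_1,\dots,r_N]. \tag{2}
$$

For a vector $z$ of any other length, both outputs are scaled by $\|z\|$. We call $(\hat y,E)$ the *certified estimate* of $Az$. Its bias is a combination of the vectors $r_m$ with small unknown weights, so $E$ tells the PS in which directions the bias can lie.

## III. Convergence Analysis and Restart Design

We make two assumptions, both on the honest devices only.

**Assumption 1.** The global matrix satisfies $\|A\|\le L$.

**Assumption 2.** For every $z\in\mathbb R^d$, $\frac1n\sum_{m\in\mathcal H}\|(A_m-A)z\|^2\le\kappa^2\|z\|^2$.

Assumption 2 is the bounded gradient dissimilarity condition used in [1], [15], applied to the objectives $\frac12z^\top A_mz$ on the unit sphere. It constrains only an average. Each $\|A_m-A\|$ may be of order $\kappa\sqrt n$, and the local eigenspaces may be orthogonal to the global one.

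### A. Main convergence results

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, each of the following holds with probability at least $1-\beta$, for any $\beta\in(0,1/2)$ and any adversary.*

*(a) If $C\theta\kappa\le\epsilon\le L$, the algorithm of Section III-B makes*

$$
O\Big(k\sqrt{L/\epsilon}\;\log\frac{dL}{\beta\epsilon}\Big)
$$

*queries and returns a frame $U$ with*

$$
\lambda_j(U^\top AU)\ge\lambda_j(A)-\epsilon\quad\text{for all }j\in[k]. \tag{3}
$$

*(b) Suppose the PS knows $g>0$ with $\lambda_k(A)-\lambda_{k+1}(A)\ge g$, and let $V$ span the top $k$ eigenvectors of $A$. For any $\eta\in(0,1)$, the algorithm makes $O\big(k\sqrt{L/g}\,\log\frac{dL}{\beta g\eta}\big)$ queries and returns $U$ with*

$$
\operatorname{dist}(U,V)\le\underbrace{C\theta\kappa/g}_{\text{bias floor}}+\underbrace{\eta}_{\text{optimization error}}. \tag{4}
$$

**Theorem 2.** *Let $g\ge0$ and $L\ge g/2+\theta\kappa$. For every protocol, even one with unlimited communication, there is an instance satisfying Assumptions 1 and 2 and $\lambda_k(A)-\lambda_{k+1}(A)\ge g$ on which, with probability at least $1/2$,*

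$$
\lambda_k(U^\top AU)\le\lambda_k(A)-\theta\kappa\ \text{ if } g=0,\qquad \operatorname{dist}(U,V)\ge\tfrac13\min\{1,\theta\kappa/g\}\ \text{ if } g>0.
$$

The proofs are in the Appendix. They give $C=10^6$, which we have not tried to reduce.

The two theorems determine the optimal accuracy up to an absolute constant, for every $d$, $k$ and $f<N/2$. The query count is also optimal in high dimension. It is shown in [3] that, when $\epsilon/L$ is small and $d$ exceeds a fixed polynomial in $k$ and $L/\epsilon$, any randomized algorithm needs $\Omega(k\sqrt{L/\epsilon}\log d)$ exact products to come within $k\epsilon$ of the optimum of (P). That is the special case of our model in which all devices answer with the same matrix. In this range, and for constant $\beta$, Byzantine faults therefore cost only a constant factor in queries.

The weights in (1) can always be found by searching over uniform weights on $n$ devices. For $f\le N/4$, logarithmically many semidefinite programs suffice (Appendix A), so the PS runs in polynomial time.

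### B. Restart design

The design rests on the following property of the estimates in Section II-B.

**Lemma 1.** *Weights with $\sigma_p\le6\kappa$ exist, and any such weights satisfy $\|Y_p-AQ\|\le\nu/2$. The certified estimate satisfies*

$$
|v^\top(\hat y-Az)|\le\|E^\top v\|\ \text{ for all }v\in\mathbb R^d,\qquad \|E\|_F\le\nu\|z\|. \tag{5}
$$

Thus a Gaussian vector with covariance $EE^\top$ has a standard deviation at least as large as the bias in every direction. Its mean squared norm is at most $\nu^2\|z\|^2$. Isotropic noise that covers every bias of norm $\nu\|z\|$ would need $d$ times as much.

Both subroutines below run the Chebyshev recursion

$$
z_0=0,\qquad z_{t+1}=2z_t-z_{t-1}+\widehat{Hz_t}. \tag{6}
$$

Here $H$ is a symmetric operator with $\|H\|\le1$. It is obtained from $A$ by adding a known matrix, dividing by $5L$, and possibly compressing to a subspace. The estimates $\widehat{Hz_t}$ are obtained in the same way, and their certificates $E_t$ are scaled and projected accordingly. Lemma 1 then holds for $H$ with $\bar\nu=\nu/(5L)$ in place of $\nu$. Each subroutine takes a resolution $\xi\in(0,1]$, and we always require $\bar\nu\le\xi/6000$.

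**Search$(H,\xi,\beta')$.** Let $K=\lceil8/\sqrt\xi\rceil$, and let $S$ be the projector onto the domain of $H$. Perform $J=\lceil3\ln(2d/\beta')\rceil$ stages as follows.

1. Draw $w\sim\mathcal N(0,S)$ and set $z_1=w/\|w\|$.
2. Run (6) with certified estimates for $t=1,\dots,K$, and write $u_t=z_{t+1}-z_t$. As soon as $\|u_t\|>2$, stop and return the unit vector along $z_t+z_{t+1}$.
3. If nothing was returned, set

$$
S=\underbrace{u_Ku_K^\top}_{\text{computed signal}}+\underbrace{32^2K\sum_{t=1}^KE_tE_t^\top}_{\text{variance covering the bias}}. \tag{7}
$$

If no stage returns a vector, report "none".

**Lemma 2.** *Any vector $x$ returned by Search satisfies $x^\top Hx\ge\xi/324$. If $\lambda_1(H)\ge\xi$, Search reports "none" with probability at most $\beta'$.*

**Polish$(H,U,\xi,\eta)$.** Let $\rho=1+\sqrt{\xi/2}$, and let $T$ be the least positive integer with $T\rho^{1-T}\le\eta$, where $\eta\in(0,1)$. Thus $T=O(\xi^{-1/2}\log\frac{2}{\xi\eta})$. Run (6) on $d\times k$ matrices with block estimates, starting from $Z_1=U$. Return a frame $U'$ for the range of $Z_T$.

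This is a warm-started accelerated noisy power method, of the kind studied in [7].

**Lemma 3.** *Suppose $\lambda_k(H)\ge\xi$ and $\lambda_{k+1}(H)\le0$. Let $W$ span the top $k$ eigenvectors of $H$, and suppose $\operatorname{dist}(U,W)\le1/\sqrt2$. Then $Z_T$ has rank $k$ and*

$$
\operatorname{dist}(U',W)\le6\bar\nu/\xi+\eta .
$$

*If also $\eta\le\xi/10$, then $\lambda_j(U'^\top HU')\ge\lambda_j(H)-\xi$ for all $j\in[k]$.*

**The algorithm.** Start from any frame $U$. Process the levels $\gamma=2^i\epsilon/4\le L$, $i\ge0$, in decreasing order. Let $\ell$ be their number, and put $\beta'=\beta/(3201k\ell)$. At level $\gamma$, set $\xi=\gamma/(5L)$ and proceed as follows.

1. Form the block estimate $Y_p$ of $AU$. Let $\mu$ be the smallest eigenvalue of the symmetric part of $U^\top Y_p$, with unit eigenvector $c$.
2. Run Search on $(A-\mu I)/(5L)$ compressed to $U^\perp$. If it returns $x$, *swap* it in by setting $U\leftarrow U+(x-Uc)c^\top$, and go back to step 1.
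3. Otherwise, fix the surrogate $\tilde A=A+3\gamma UU^\top$. Replace $U$ by the output of Polish with $H=(\tilde A-(\mu+\gamma)I)/(5L)$ and $\eta=\xi/10$. This ends the level.

After a swap, step 1 needs only the one new query $x$, since the stored replies can be updated by the same linear formula as $U$. The fixed bias in step 3 opens an eigengap at a known location. In quantum chemistry, this device is called level shifting [17].

For Theorem 1(b), run the algorithm with $\epsilon=2g/5$ and recompute $\mu$ as in step 1. Then call Polish once more, with $H=(A-(\mu-g/2)I)/(5L)$, $\xi=g/(15L)$ and the requested $\eta$.

## IV. Comparison with Baselines

We compare with the two earlier approaches on explicit instances. In both, $k=1$ and $A=gvv^\top$ for a unit vector $v$.

*Combining local eigenspaces.* Label the honest devices $1,\dots,n$, take $d>n$ and $v=e_d$, and let $P=\sum_{m\le n}e_me_m^\top$. Set

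$$
A_m=A+\kappa\sqrt n\,\big(e_me_m^\top-P/n\big).
$$

Assumption 2 holds, because $\frac1n\sum_m(A_m-A)^2=\kappa^2(1-1/n)P$. The average over any $b\le n/2$ honest devices has an eigenvalue of at least $\kappa\sqrt n/(2b)$ on $v^\perp$. A median over batches needs more than $2f$ batches, so $b<N/(2f)$.

Now take $g=\kappa/2$, $f=\lceil\sqrt N\rceil$ and $N$ large. The leading eigenvectors of every honest device and every honest batch are then orthogonal to $v$. Theorem 1(b) nevertheless recovers $v$ with error $O(N^{-1/4})$.

*Using only a norm bound on the bias.* Suppose an algorithm sees only estimates of $Az$ with error at most $\nu\|z\|$, where $\nu<g$. Let $v$ be uniform on the sphere, and let the oracle answer $0$ whenever $|v^\top z|\le(\nu/g)\|z\|$.

Against all-zero answers, the algorithm's $T$ queries and its output $u$ are independent of $v$. The spherical cap bound and a union bound give

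$$
\Pr\big[\,|v^\top u|>\nu/g\,\big]\le2(T+1)\,e^{-d\nu^2/(2g^2)} .
$$

For fixed $\nu/g$, any such algorithm needs exponentially many queries in $d$. The directional information in (5) is what reduces this to $O(\log d)$.

## V. Conclusion

We determined, up to constants, the accuracy of Byzantine-resilient federated PCA under bounded dissimilarity, and attained it with the fault-free number of matrix–vector products. The main step was to express the aggregation bias as a reweighting and to cover it with a matching variance. Three questions are not settled here: polynomial server time for $N/4<f<N/2$, running the $O(k)$ searches of a level in parallel, and the sharper rates that i.i.d. data may allow.

## Appendix

### A. Proof of Lemma 1

*Block estimate.* Let $p^\star$ be uniform on $\mathcal H$. Then $Y_{p^\star}=AQ$, and $\sigma_{p^\star}\le\kappa$ by Assumption 2. This proves existence.

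For any weights $p$ as in (1), let $\pi=\sum_{m\notin\mathcal H}p_m\le f/n$, and let $q$ be $p$ conditioned on $\mathcal H$. Since $q_m\le p_m/(1-\pi)$,

$$
\sum_{m:\,p_m>0}\frac{(q_m-p_m)^2}{p_m}=\sum_{m:\,p_m>0}\frac{q_m^2}{p_m}-1\le\frac{\pi}{1-\pi}\le\theta^2 .
$$

For a unit vector $c$, Cauchy–Schwarz gives

$$
\|(Y_q-Y_p)c\|=\Big\|\sum_m(q_m-p_m)(Y_m-Y_p)c\Big\|\le\theta\sigma_p .
$$

We also have $q_m\le p^\star_m/(1-\pi)$, so the same argument applies to $p^\star$. Hence

$$
\|Y_p-AQ\|\le\theta(\sigma_p+\kappa), \tag{8}
$$

which is at most $7\theta\kappa=\nu/2$ when $\sigma_p\le6\kappa$.

*Computing the weights.* For $f\le N/4$ we have $\theta^2\le1/2$, and we use the iteration of [13]. Given $X$ with $\|X-AQ\|=\Delta$, minimize $\|\sum_mp_m(Y_m-X)^\top(Y_m-X)\|$ over $p$. This is a semidefinite program. Its value is at most $\kappa^2+\Delta^2$, by comparison with $p^\star$, and at least $\sigma_p^2$ for the minimizer $p$.

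By (8), replacing $X$ with $Y_p$ gives a new error of at most $(\Delta+2\kappa)/\sqrt2$. Starting from $X=0$, we reach $\Delta\le5\kappa$ in $O(\log(2+L/\kappa))$ steps. The next weights satisfy $\sigma_p\le6\kappa$.

*Certified estimate.* Take $\|z\|=1$. Assumption 2 and (8) give

$$
\sum_{m\in\mathcal H}\|y_m-y_p\|^2\le n\kappa^2(1+49\theta^2)=f\tau^2 .
$$

By (2), $Az-\hat y=\frac1n\sum_m\zeta_mr_m$. Here $\zeta_m=-1$ for Byzantine devices, and $\zeta_m=\max\{0,\|y_m-y_p\|/\tau-1\}$ for honest ones. Thus $\sum_m\zeta_m^2\le2f$, and Cauchy–Schwarz gives the first part of (5).

Moreover $\sum_m\|r_m\|^2\le2f\tau^2$. Since $f/n=\theta^2/(1+\theta^2)$,

$$
\|E\|_F^2\le\frac{4f^2\tau^2}{n^2}=4\kappa^2\theta^2\,\frac{1+49\theta^2}{1+\theta^2}\le\nu^2 .\qquad\blacksquare
$$

### B. Proof of Lemma 2

Write $\widehat{Hz_t}=Hz_t+\delta_t$, so that $u_t=u_{t-1}+Hz_t+\delta_t$ with $u_0=z_1$. Every vector queried in a stage has $\|z_t\|\le2t-1$. Hence (5) gives

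$$
\|\delta_t\|\le\|E_t\|_F\le(2t-1)\bar\nu .
$$

Also $K^2\le81/\xi$, so $32K^2\bar\nu\le1/2$.

*A returned vector has a large Rayleigh quotient.* We use an energy argument in the spirit of [16]. Let $\mathcal E_t=\|u_t\|^2-z_t^\top Hz_{t+1}$. Since $u_t+u_{t-1}=z_{t+1}-z_{t-1}$,

$$
\mathcal E_0=1,\qquad \mathcal E_t-\mathcal E_{t-1}=\delta_t^\top(u_t+u_{t-1}).
$$

Suppose the stage stops at time $t$, with $s=\|u_t\|>2$. Then

$$
\mathcal E_t\le1+2sK^2\bar\nu\le1+s/2\le s^2/2 .
$$

The midpoint $x=(z_t+z_{t+1})/2$ satisfies

$$
x^\top Hx=z_t^\top Hz_{t+1}+\tfrac14u_t^\top Hu_t\ge s^2-\mathcal E_t-s^2/4\ge s^2/4,
$$

and $\|x\|\le2K-1+s/2\le sK$. Its Rayleigh quotient is at least $1/(4K^2)\ge\xi/324$.

*A stage that does not stop increases the overlap.* Let $v$ be a unit eigenvector of $H$ with eigenvalue $\lambda\ge\xi$. Let $G_t$ be the value of $u_t$ in the scalar error-free recursion with $H=\lambda$ and $u_0=1$. This sequence is positive and increasing. In that recursion $z_t\ge t$, so $G_K\ge\lambda K^2/2\ge32$. By linearity,

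$$
v^\top u_K=G_K\,v^\top z_1+\sum_{t=1}^KG_{K-t}\,v^\top\delta_t .
$$

Put $\omega=|v^\top z_1|$. Multiply by $32/G_K$, then use (5) and Cauchy–Schwarz:

$$
32\,\omega\le|v^\top u_K|+32\sum_{t=1}^K\|E_t^\top v\|\le\sqrt{2\,v^\top Sv},
$$

with $S$ from (7). On the other hand,

$$
\operatorname{tr}S\le4+32^2K\bar\nu^2\cdot\tfrac43K^3\le\tfrac92 .
$$

Therefore, whatever the adversary does,

$$
\frac{v^\top Sv}{\operatorname{tr}S}\ge\Big(\frac{32\,\omega}{3}\Big)^2. \tag{9}
$$

*Failure probability.* The absolute value of a standard normal variable has density at most $1$, so its moment of order $-1/2$ is at most $2$. For $w\sim\mathcal N(0,S)$, Hölder's inequality then gives

$$
\mathbb E\Big(\frac{\|w\|}{|v^\top w|}\Big)^{2/5}\le\big(\mathbb E\|w\|^2\big)^{1/5}\big(\mathbb E|v^\top w|^{-1/2}\big)^{4/5}\le\Big(\frac{16\operatorname{tr}S}{v^\top Sv}\Big)^{1/5}. \tag{10}
$$

Let $\omega_j$ be the overlap of the start drawn after $j$ stages, with one extra draw after stage $J$ for the analysis. Set $X_j=\omega_j^{-2/5}$ if the first $j$ stages returned nothing, and $X_j=0$ otherwise.

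By (10), $\mathbb EX_0\le(16d)^{1/5}$. Each draw is made after its covariance is fixed, so (9) and (10) give

$$
\mathbb EX_j\le(12/32)^{2/5}\,\mathbb EX_{j-1}\le0.7\,\mathbb EX_{j-1}.
$$

Search reports "none" only if $X_J\ge1$. This has probability at most $(16d)^{1/5}\,0.7^J\le\beta'$. $\blacksquare$

### C. Proof of Lemma 3

Write $h_j=\lambda_j(H)$. Fix $c\ne0$ and let $z_t=Z_tc$. By Lemma 1,

$$
z_{t+1}=(2I+H)z_t-z_{t-1}+\delta_t,\qquad\|\delta_t\|\le\bar\nu\|z_t\|.
$$

Split $z_t=a_t+b_t$ with $a_t=WW^\top z_t$, and put $\alpha_t=\|a_t\|$. The warm start gives $\|b_1\|\le\alpha_1$, and hence $\alpha_1>0$.

The recursion is solved by $z_t=P_t(H)z_1+\sum_{i=1}^{t-1}P_{t-i}(H)\delta_i$, where $P_t$ is the polynomial with $P_t(2\cos\phi-2)=\sin(t\phi)/\sin\phi$. For $x\in[-1,0]$ we have $|P_t(x)|\le t$ and $\sqrt{|x|}\,|P_t(x)|\le1/\cos(\phi/2)\le2$. Therefore

$$
\|b_t\|\le t\alpha_1+\sum_{i<t}(t-i)\|\delta_i\|,\qquad \big\||H|^{1/2}b_t\big\|\le2\alpha_1+2\sum_{i<t}\|\delta_i\|. \tag{11}
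$$

*Growth.* We claim that for all $t\ge1$,

$$
\alpha_t\ge\rho\,\alpha_{t-1},\qquad\alpha_t-\alpha_{t-1}\ge\alpha_1,\qquad\|b_t\|\le2\alpha_t. \tag{12}
$$

This holds at $t=1$. If it holds up to $t$, then $\|\delta_i\|\le3\bar\nu\alpha_i$ for $i\le t$, and so

$$
\alpha_{t+1}\ge(2+\xi/2)\alpha_t-\alpha_{t-1}.
$$

Since $\rho+1/\rho\le2+\xi/2$, the first two claims follow at $t+1$. In particular, $(t+1)\alpha_1\le\alpha_{t+1}$. Using $\sum_{i\ge1}i\rho^{-i}\le4/\xi$ in (11) gives $\|b_{t+1}\|\le(1+12\bar\nu/\xi)\alpha_{t+1}$, which proves the third.

Thus $c\mapsto a_T$ is a bijection from $\mathbb R^k$ onto $W$. The choice of $T$ gives $T\alpha_1\le\eta\alpha_T$.

*Error outside $W$.* Fix $j\le k$. Restrict $c$ to the $j$-dimensional space on which $a_T$ lies in the span of the top $j$ eigenvectors. Split $a_t=a'_t+a''_t$ along that span and its orthogonal complement in $W$, so that $a''_T=0$.

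Any nonnegative sequence with $x_0=0$ satisfies

$$
\sum_{i=1}^{T-1}(T-i)(x_{i+1}-2x_i+x_{i-1})=x_T-Tx_1\le x_T .
$$

For $x_i=\|a'_i\|$, the second difference is at least $h_jx_i-\|\delta_i\|$. For $x_i=\|a''_i\|$, it is at least $\xi x_i-\|\delta_i\|$. With $D=\sum_{i<T}(T-i)\|\delta_i\|$, we obtain

$$
h_j\sum_{i<T}(T-i)\|a'_i\|\le\alpha_T+D,\qquad \xi\sum_{i<T}(T-i)\|a''_i\|\le D .
$$

Since $\|\delta_i\|\le3\bar\nu(\|a_i'\|+\|a_i''\|)$, it follows that $D\le3\bar\nu(\alpha_T/h_j+2D/\xi)$. Hence $D\le6\bar\nu\alpha_T/h_j$, and (11) gives

$$
\|b_T\|\le(\eta+6\bar\nu/h_j)\,\alpha_T. \tag{13}
$$

The case $j=k$ covers every $c$ and proves the distance bound.

*Eigenvalues.* Let $\eta\le\xi/10$. By (13) and $\xi\le h_j\le1$, we have $\sqrt{h_j}\,\|b_T\|\le\frac12\sqrt\xi\,\alpha_T$. By (11) and (12),

$$
\big\||H|^{1/2}b_T\big\|\le\Big(2\eta+\frac{6\bar\nu}{\rho-1}\Big)\alpha_T\le\tfrac12\sqrt\xi\,\alpha_T .
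$$

Consequently, on a $j$-dimensional subspace of the range of $Z_T$,

$$
z_T^\top(H-h_jI)z_T\ge-\big\||H|^{1/2}b_T\big\|^2-h_j\|b_T\|^2\ge-\xi\|z_T\|^2 .
$$

The Courant–Fischer theorem completes the proof. $\blacksquare$

### D. Proof of Theorem 1

*Part (a).* We use only $\nu\le\epsilon/24000$, which gives $\nu\le\gamma/6000$ at every level. By Lemma 1, both $\lambda_k(U^\top AU)$ and $c^\top U^\top AUc$ are within $\nu$ of $\mu$ in step 1. In particular $|\mu|\le2L$, so every operator passed to a subroutine has norm at most $1$.

Call a search *wrong* if it reports "none" although $\lambda_1(H)\ge\xi$. Its operator is fixed before its random draws. By Lemma 2 and a union bound, none of the first $3201k\ell$ searches is wrong with probability at least $1-\beta$. We work on this event and show below that no further searches occur.

Consider step 3 of a level. The last search was not wrong, so the Rayleigh quotient of $A$ is below $\mu+\gamma$ on $U^\perp$. On $U$, it is at least $\mu-\gamma$. Hence the operator $H$ of step 3 has Rayleigh quotient at least $\xi$ on $U$ and at most $0$ on $U^\perp$. By Courant–Fischer, $\lambda_k(H)\ge\xi$ and $\lambda_{k+1}(H)\le0$.

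We next verify the warm start, which is a form of the $\tan2\Theta$ theorem of [18]. Let $\Pi=UU^\top$ and $F=2\Pi-I$. Then

$$
FH+HF=2\,\Pi H\Pi-2\,(I-\Pi)H(I-\Pi)\succeq0 .
$$

Compress this to the top eigenspace $W$ of $H$. With $X=W^\top FW$ and $B=W^\top HW\succ0$, we get $XB+BX\succeq0$. Testing on the eigenvectors of $X$ shows that $X\succeq0$. This says $W^\top UU^\top W\succeq I/2$, so $\operatorname{dist}(U,W)\le1/\sqrt2$.

Lemma 3 now applies. Since $A\preceq\tilde A\preceq A+3\gamma I$, the output $U'$ of the level satisfies

$$
\lambda_j(U'^\top AU')\ge\lambda_j(\tilde A)-\gamma-3\gamma\ge\lambda_j(A)-4\gamma,\qquad j\in[k]. \tag{14}
$$

At the last level, this is (3).

It remains to count queries. At the start of level $\gamma$, the objective of (P) is within $8k\gamma$ of its maximum. For the first level this holds because $\gamma>L/2$, and for later levels it follows from (14). By Lemma 2, each swap raises the objective by

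$$
x^\top Ax-c^\top U^\top AUc\ge\gamma/324-\nu\ge\gamma/400 .
$$

By induction over the levels, each has at most $3200k$ swaps and $3201k$ searches. A search makes at most $KJ$ queries, and Polish makes at most $kT$. So level $\gamma$ costs $O\big(k\sqrt{L/\gamma}\log\frac{dL}{\beta\epsilon}\big)$ queries. Summing the geometric series proves (a).

*Part (b).* If $g<C\theta\kappa$, any frame satisfies (4). Otherwise $\epsilon=2g/5\le L$ satisfies $\nu\le\epsilon/24000$, so the proof of (a) applies, with last level $\gamma=g/10$.

Let $W$ be the top eigenspace of the last surrogate $\tilde A$. The $\sin\Theta$ theorem of [18] gives

$$
\operatorname{dist}(W,V)\le\frac{\|\tilde A-A\|}{\lambda_k(\tilde A)-\lambda_{k+1}(A)}\le\frac{3\gamma}{g}=0.3 .
$$

By Lemma 3, the output $U$ of that level has $\operatorname{dist}(U,W)\le0.1$. Hence $\operatorname{dist}(U,V)\le1/\sqrt2$.

By (14) and Lemma 1, the recomputed $\mu$ lies in $[\lambda_k(A)-g/2,\ \lambda_k(A)+g/6]$. The final operator therefore has $\|H\|\le1$, $\lambda_k(H)\ge g/(15L)=\xi$ and $\lambda_{k+1}(H)\le0$, and its top eigenspace is $V$. Lemma 3 gives a distance of at most $18\nu/g+\eta$, at a cost of $kT$ further queries. $\blacksquare$

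### E. Proof of Theorem 2

We use the indistinguishability argument that is standard for robust aggregation [15]. Put $s=\theta\kappa$ and $M=e_ke_{k+1}^\top+e_{k+1}e_k^\top$. Let $A_0$ be diagonal, with its first $k-1$ entries equal to $g/2+s$, the next two equal to $g/2$ and $-g/2$, and the rest equal to $-g/2-s$.

Let $f$ devices hold $A_0+(ns/f)M$, let $f$ hold $A_0-(ns/f)M$, and let the remaining $N-2f$ hold $A_0$. All devices follow the protocol. Declaring either group of size $f$ Byzantine gives two instances with the same output distribution and with global matrices $A_\pm=A_0\pm sM$.

In both instances,

$$
\frac1n\sum_{m\in\mathcal H}(A_m-A_\pm)^2=\frac{s^2}{\theta^2}M^2\preceq\kappa^2I .
$$

Also $\|A_\pm\|\le g/2+s\le L$, and the eigengap is $\sqrt{g^2+4s^2}\ge g$.

If $g=0$, then $\lambda_k(A_\pm)=s$. Any output $U$ contains a unit vector $x$ orthogonal to $e_1,\dots,e_{k-1}$, and this vector has $x^\top A_0x\le0$. So $x^\top A_\pm x\le0$ for at least one sign, and for that sign $\lambda_k(U^\top A_\pm U)\le\lambda_k(A_\pm)-s$.

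If $g>0$, the $k$th eigenvectors of $A_\pm$ make angles $\pm\varphi$ with $e_k$, where $\tan2\varphi=2s/g$. The two top eigenspaces are at distance $\sin2\varphi=2s/\sqrt{g^2+4s^2}$. Any output is at least half this far from one of them, and half this distance is at least $\frac13\min\{1,s/g\}$.

In either case every output fails on at least one instance. Hence one of the two instances has failure probability at least $1/2$. $\blacksquare$
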